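# Conditional Lower Bounds on the Order of Common-Pole Local Estimators for Efficient Secure State Estimation with Non-derogatory Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the estimation of an $n$-state linear Gaussian system when $p$ of its $m$ sensors are compromised. For non-derogatory dynamics, Li and Mo pass every sensor through the same filter of order $n$ and fuse the filter states without memory. Both the security check and the fusion are then efficient. We ask how far the common filter order can be lowered. For diagonal systems with distinct rational eigenvalues of modulus at least 2, both tasks stay polynomial when a fixed number of states is removed, provided the shorter filters still permit secure estimation. Assuming that the clique problem has no randomized fixed-parameter algorithm, we prove three lower bounds, all for $A=\mathrm{diag}(2,\dots,n+1)$. First, the check is not polynomial once the number of removed states is unbounded. Second, even on systems for which order one permits secure estimation, no polynomial-time design and memoryless fusion of order $n^{1-\varepsilon}$ guarantees a mean square error of $2^{\mathrm{poly}}$. Third, on systems for which the prescribed order permits secure estimation, this impossibility extends to order $n/\omega(n)$, however slowly the computable function $\omega$ grows.

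**Keywords:** secure estimation, sparse integrity attack, reduced-order estimator, computational complexity

## 1 Introduction

A control system that relies on networked sensors must keep estimating its state when some of them lie. The redundancy needed is well understood. Reconstructing the state against $p$ compromised sensors requires $2p$-sparse observability [2, 3], and keeping the error bounded requires $2p$-sparse detectability [4].

Using this redundancy efficiently is harder. Mao et al. [7] prove that secure reconstruction is NP-hard and that checking sparse observability is coNP-complete; see also [8]. They also show that both problems become polynomial when every eigenvalue has geometric multiplicity one.

Li and Mo [1] exploit the same structure in the Gaussian setting. Building on [6], they attach to each sensor a local estimator of order $n$, with poles common to all sensors. Each local estimator separates the unstable modes that its sensor sees. Security can then be checked by counting, and the estimate is the solution of a convex program. The price is a bank of $mn$ states. The partial observers of [5] have the same size when every sensor sees every mode. Yet for many systems, much shorter filters retain enough information for secure estimation.

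In this paper, we ask whether non-derogatory dynamics still give efficiency when the local estimators are shortened. Under a standard complexity assumption, the answer is essentially no. For the diagonal systems of Assumption 1, common poles and memoryless fusion, we prove the following.

- At order $n-g$, the check and the fusion take time $m^{O(g)}$ times a polynomial (Theorem 1).
- At order $n-g$, the check is at least as hard as detecting a clique on $g+1$ vertices. For the design phase, the order in [1] is therefore optimal up to an additive constant (Theorem 2).
- There are systems on which order one suffices with unlimited computation, while polynomial-time schemes need order greater than $n^{1-\varepsilon}$ (Theorem 3).
- Fusion remains intractable at sufficient orders as large as $n/\omega(n)$, for any computable, nondecreasing and unbounded $\omega$ (Theorem 4).

The closest earlier lower bound for reconstruction is that of [7]. It takes $A=I$ and does not ensure that the attack is correctable. Our systems have distinct eigenvalues, and in Theorems 3 and 4 every admissible attack is correctable with any prescribed constant margin. Unlike the conditions in [9], our bounds are not limited to convex fusion rules. For the check, hardness at order one follows from the classical problem of finding small dependent sets [10, 11]. Theorem 2 moves it to orders just below $n$.

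*Organization:* Section 2 sets up the problem and relates it to exact decoding. Section 3 contains the main results, Section 4 an example, and Section 5 the conclusion. The longer proofs are in the appendix.

*Notations:* $C_i$ is the $i$-th row of $C$, a prime denotes transposition, $[\cdot]_j$ is the $j$-th entry, and $\|\cdot\|$ is the Euclidean norm. The *size* of a rational object is its length in bits. A function $\omega:\mathbb N\to\mathbb N$ is *growing* if it is computable, nondecreasing and unbounded.

## 2 Problem Formulation and Preliminary Results

### 2.1 Secure estimation with reduced order

Consider the system
$$x(k+1)=Ax(k)+w(k),\qquad y(k)=Cx(k)+v(k)+a(k),$$
with $x(k)\in\mathbb R^n$ and $y(k)\in\mathbb R^m$. The attack $a(k)$ is supported on an unknown, time-invariant set of at most $p$ sensors and is otherwise arbitrary. The remaining sensors are called honest.

**Assumption 1.** $A=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$, where the $\lambda_j$ are distinct rationals with $|\lambda_j|\ge2$. The matrix $C$ is rational. The vectors $x(0)$, $w(k)$ and $v(k)$ are independent standard Gaussians.

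This assumption holds throughout. Such systems are non-derogatory, so lower bounds for them apply to the whole non-derogatory class.

As in [1], all sensors use the same local estimator:
$$\zeta_i(k+1)=\Pi\zeta_i(k)+\Gamma y_i(k+1),\qquad \zeta_i(0)=0. \tag{1}$$
Here $\Pi\in\mathbb R^{\nu\times\nu}$ is Schur stable and $(\Pi,\Gamma)$ is controllable. We call $\nu$ the *order*. A *fusion rule* computes $\tilde x(k)$ from $k$ and $\zeta(k)=(\zeta_1(k),\dots,\zeta_m(k))$. In [1], $\nu=n$ and $\Pi$ carries the poles of the Kalman filter. If (1) is a shift register, one obtains the finite-window estimators of [2, 3].

**Definition 1 (Secure fusion).** A fusion rule is secure if $\mathbb E\|\tilde x(k)-x(k)\|^2$ is bounded uniformly over $k$ and over all attacks.

An *instance* is a tuple $(A,C,p,\nu)$ with $1\le\nu\le n$. Its size is denoted by $\sigma$.

**Definition 2 (Efficient scheme).** An efficient scheme for a class of instances consists of a polynomial $b=b(\sigma)$ and two polynomial-time algorithms, which may be randomized.

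- The *design* maps an instance to a rational filter (1) of order at most $\nu$ and any auxiliary data.
- The *fusion* maps the instance, the output of the design, the time $k$ in unary, and a rational vector $\hat\zeta$ to an estimate $\tilde x(k)$.

For every instance in the class, the design must have the following property with probability at least $1/2$:
$$\mathbb E\|\tilde x(k)-x(k)\|^2\le 2^{b}$$
for every $k$, every attack, and every $\hat\zeta$ that satisfies $\|\hat\zeta-\zeta(k)\|\le2^{-b}$ and is independent of the coins of the fusion.

The accuracy requirement is deliberately weak. It asks only that the bound in Definition 1 have polynomially many digits.

**Remark 1.** Consider any stable linear filter of $y$, possibly coupling the sensors, whose state matrix has minimal polynomial $\varphi$. The $t$-th power of that matrix is a linear function of $z^t \bmod\varphi$. The filter state is therefore a fixed linear function of the bank (1) with $\Pi$ the companion matrix of $\varphi$. Thus Theorems 3 and 4 cover all such filters with $\deg\varphi\le\nu$.

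The lower bounds use the randomized form of $\mathrm{FPT}\ne\mathrm W[1]$.

**Assumption 2.** There is no bounded-error randomized algorithm that decides whether an $N$-vertex graph has a clique on $q$ vertices in time $f(q)N^{O(1)}$, with $f$ computable.

The exponential time hypothesis (ETH) excludes even time $f(q)N^{o(q)}$ [15]. Its randomized version therefore implies Assumption 2.

### 2.2 Preliminary Results

Define
$$O_i(\nu)\triangleq\begin{bmatrix}C_i\\ \vdots\\ C_iA^{\nu-1}\end{bmatrix},\qquad d_\nu\triangleq\min_{x\ne0}\big|\{i:O_i(\nu)x\ne0\}\big| .$$
Let $\mathcal E_j\triangleq\{i:C_{ij}\ne0\}$ be the set of sensors that see mode $j$. Then $d_1\le\dots\le d_n=\min_j|\mathcal E_j|$, and the counting test of [1] reads $d_n>2p$. We call the order $\nu$ *sufficient* if $d_\nu>2p$. Theorem 1 will justify the name.

Let $\zeta^o_i$ be the state of (1) without attack, and put $G_i\triangleq\sum_{t\ge0}\Pi^t\Gamma C_iA^{-t}$. Let $G$ be the stack of the $G_i$. Since $G_iA-\Pi G_i=\Gamma C_iA$, the error $\epsilon_i\triangleq\zeta^o_i-G_ix$ obeys
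$$\epsilon_i(k+1)=\Pi\epsilon_i(k)+(\Gamma C_i-G_i)w(k)+\Gamma v_i(k+1), \tag{2}$$
and so has bounded variance. By controllability, a deterministic attack on sensor $i$ can add any prescribed vector to $\zeta_i(k)$ when $k\ge\nu$.

The first lemma is the reduced-order form of a factorization in [1].

**Lemma 1.** Let $\varphi(z)=\det(zI-\Pi)$. There is an invertible matrix $\Theta$, independent of $i$, such that
$$G_i=\Theta\,O_i(\nu)\,A\varphi(A)^{-1}.$$

*Proof.* Column $j$ of $G_i$ is $C_{ij}\lambda_j(\lambda_jI-\Pi)^{-1}\Gamma$. Define $\Theta$ by $\mathrm{adj}(zI-\Pi)\Gamma=\Theta\,[1,z,\dots,z^{\nu-1}]'$. This gives the identity. If $h'\Theta=0$, then $h'(zI-\Pi)^{-1}\Gamma\equiv0$, so $h=0$ by controllability. ∎

The next lemma says that any fixed displacement of the state is eventually hidden by the noise.

**Lemma 2.** For $\xi\in\mathbb R^n$ and $k\ge\nu$, the laws of $(x(k)+\xi,\ \zeta^o(k)+G\xi)$ and $(x(k),\zeta^o(k))$ are within total variation distance $K(3/4)^k\|\xi\|$. The constant $K$ depends only on $(A,C,\Pi,\Gamma)$. For rational data, $\log K$ is polynomially bounded in their size.

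*Proof.* Add $\delta=A^{-k}\xi$ to $x(0)$. This adds $\xi$ to $x(k)$ and $G_i\xi-\Pi^kG_i\delta$ to $\zeta_i^o(k)$. Cancel the second term by adding
$$[\Gamma,\Pi\Gamma,\dots,\Pi^{\nu-1}\Gamma]^{-1}\Pi^kG_i\delta$$
to $(v_i(k),\dots,v_i(k-\nu+1))$.

We have $\|\delta\|\le2^{-k}\|\xi\|$. On the circle $|z|=3/2$ we have $|\varphi(z)|\ge2^{-\nu}$, so Cauchy's formula gives $\|\Pi^k\|\le (3+2\|\Pi\|)^{\nu}(3/2)^{k+1}$. The total shift of the noise thus has norm at most $K(3/4)^k\|\xi\|$, where Cramer's rule bounds $K$. Shifting a standard Gaussian vector changes its law by at most the norm of the shift. ∎

Consequently, an efficient scheme for the noisy problem solves a worst-case exact problem.

**Lemma 3.** Suppose that a class of instances with $d_\nu>2p$ has an efficient scheme. Then a randomized polynomial-time algorithm does the following. It receives an instance in the class and vectors $\eta_1,\dots,\eta_m\in\mathbb Q^\nu$, where $\eta_i=O_i(\nu)x^*$ for all but at most $p$ indices. It returns $x^*$ with probability at least $1/4$.

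The proof is in Appendix A.

We also need a standard consequence of Lagrange interpolation. Let $z_1,\dots,z_N$ be distinct, and put $\theta_u=\prod_{v\ne u}(z_u-z_v)^{-1}$. Then $\sum_u\theta_uz_u^{N-1}=1$, and for $0\le j\le N$,
$$\sum_u z_u^tZ_u=0\ \ (0\le t<j)\iff Z_u=\theta_uP(z_u)\ \text{ for a polynomial } P \text{ with }\deg P<N-j. \tag{3}$$
In particular, a nonzero solution of these $j$ equations has more than $j$ nonzero entries.

## 3 Secure Estimation with Shortened Local Estimators

### 3.1 Checking the security condition

We begin with what can be saved.

**Theorem 1.** Under Assumption 1, let $\nu=n-g$.

1. For any filter (1) of order $\nu$, a secure fusion rule exists if and only if $d_\nu>2p$.
2. The number $d_\nu$ can be computed in time $m^{g}\sigma^{O(1)}$.
3. For each fixed $g$, the instances with $d_\nu>2p$ have a deterministic efficient scheme. Its fusion takes time $m^{g+1}$ times a polynomial independent of $g$.

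The proof is in Appendix B. The next theorem shows that the exponential dependence on $g$ in part 2 is unavoidable.

**Theorem 2.** Consider deciding whether $d_\nu>2p$ when $A=\mathrm{diag}(2,\dots,n+1)$ and every sensor sees every mode.

1. Under Assumption 2, for every growing $\omega$, there is no polynomial-time algorithm for the instances with $\nu\ge n-\omega(n)$.
2. Under ETH, there is no algorithm with running time $f(g)\sigma^{o(g)}$, where $g=n-\nu$ and $f$ is computable.
3. For every $\varepsilon>0$, the problem is coNP-hard on the instances with $\nu\ge n-n^\varepsilon$.

*Proof.* Take a graph whose vertices are positive integers, and let $q\ge3$. Add isolated edges until the number $m$ of edges satisfies $m-\binom q2=2p$ for an integer $p\ge1$. This creates no $q$-clique.

Choose any $n\ge q+1$, and set $\lambda_j=j+1$, $g=q-1$ and $\nu=n-g$. For each edge $i=\{\alpha,\beta\}$, introduce the sensor
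$$C_{ij}=\frac1{(\lambda_j+\alpha)(\lambda_j+\beta)},\qquad j=1,\dots,n. \tag{4}$$

Apply (3) with the nodes $\lambda_j$. Every state can be written uniquely as $x_j=\theta_jP(\lambda_j)$ with $\deg P<n$. The equation $O_i(\nu)x=0$ says that $P$ agrees at all $n$ nodes with $(z+\alpha)(z+\beta)R(z)$ for some $R$ of degree less than $g$. This product has degree at most $q<n$, so it equals $P$. Hence
$$O_i(\nu)x=0\iff \deg P\le q\ \text{ and }\ P(-\alpha)=P(-\beta)=0 .$$

A set of sensors therefore misses a common nonzero state exactly when its edges cover at most $q$ vertices. It follows that $d_\nu\le2p$ exactly when some $m-2p=\binom q2$ edges cover at most $q$ vertices, that is, when the graph has a $q$-clique.

For part 1, take the least $n\ge q+1$ with $\omega(n)\ge q-1$. This $n$ is a computable function of $q$. For part 2, take $n=q+1$. For part 3, take $n=(q+1)^{\lceil1/\varepsilon\rceil}$. ∎

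Using cliques to encode small dependent sets is a classical device; see [11]. The sensors (4) realize it with distinct eigenvalues and filters of almost full order.

### 3.2 Computing the estimate

A designer might know for other reasons that a short filter is sufficient. The next two theorems show that this knowledge does not make estimation tractable. The integer $\kappa$ is a redundancy margin, and $\kappa=2$ means plain sufficiency.

**Theorem 3.** Let Assumption 2 hold. Fix a rational $\varepsilon\in(0,1)$ and an integer $\kappa\ge2$. There is no efficient scheme for the instances with
$$A=\mathrm{diag}(2,\dots,n+1),\qquad d_1>\kappa p,\qquad \nu=\lfloor n^{1-\varepsilon}\rfloor .$$

By Theorem 1, these systems can be estimated securely from the current measurement $y(k)$ alone. They can also be estimated efficiently at order $n$. The exponent $1-\varepsilon$ is therefore the best possible.

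**Theorem 4.** Let Assumption 2 hold. Fix a growing $\omega$ and an integer $\kappa\ge2$. There is no efficient scheme for the instances with
$$A=\mathrm{diag}(2,\dots,n+1),\qquad d_\nu>\kappa p,\qquad \nu\ge n/\omega(n).$$

Theorem 4 reaches longer filters than Theorem 3, but it does not assert that order one suffices for its systems. The proofs are in Appendices C and D. Both use the code constructed next.

### 3.3 A uniquely decodable code that is hard to decode

The difficulty is that a sufficient order rules out every ambiguity up to weight $2p$. A reduction must hide an attack of weight $p$ in a code that has no nonzero word of weight $2p$ or less.

We start from $s$-SUM. Given nonnegative integers $c_1,\dots,c_N$ and $c_0$, it asks for a set $S$ of $s$ indices with $\sum_{u\in S}c_u=c_0$. We take $N\ge s\ge2$. The problem is W[1]-hard with parameter $s$ [16]. Under Assumption 2, it has no randomized algorithm running in time $f(s)$ times a polynomial in the input size.

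Call an input *isolated* if $c_1,\dots,c_N$ are distinct and there is exactly one solution.

**Lemma 4.** Under Assumption 2, no randomized algorithm finds the solution of every isolated input with probability at least $1/4$ in time $f(s)$ times a polynomial, with $f$ computable.

*Proof.* Given an arbitrary input, draw weights $\rho_u$ independently and uniformly from $\{1,\dots,2N\}$. If a solution exists, the isolation lemma [17] says that the solution of least total weight is unique with probability at least $1/2$.

Put $W=2sN+1$ and replace $c_u$ by $c_uW^2+\rho_uW+u$. These numbers are distinct. Try every target $c_0W^2+\rho W+\tau$ with $0\le\rho,\tau<W$. A sum of $s$ terms has no carries in its last two base-$W$ digits, so every new solution solves the original input. When isolation succeeds, one of the new inputs is isolated.

Run the supposed algorithm on each new input, stop it at its time bound, and verify its answer. Repeating this a constant number of times decides $s$-SUM with bounded error. ∎

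We now build the code. Let $X$ be the $s$-dimensional rational space of polynomials
$$f(z)=f_s\,(z^s-c_0z^{s-1})+f_{s-2}z^{s-2}+\dots+f_0,$$
and define the linear forms $\ell_u(f)=f(c_u)$ on $X$.

Let $\mathcal P$ be the space of homogeneous forms of degree $\kappa s$ on $X$. Its dimension $r=\binom{\kappa s+s-1}{s-1}$ depends only on $s$ and $\kappa$. Identify a linear functional on $\mathcal P$ with the vector in $\mathbb Q^r$ of its values on the monomials, listing $f_s^{\kappa s}$ first. Let $V_u\subset\mathbb Q^r$ consist of the functionals that vanish on all multiples of $\ell_u$. Define
$$\mathcal Z\triangleq\Big\{(Z_1,\dots,Z_N):\ Z_u\in V_u,\ \ \sum_{u=1}^Nu^tZ_u=0\ \text{ for }0\le t\le s-2\Big\},$$
$$\psi(Z)\triangleq\sum_{u=1}^Nu^{s-1}[Z_u]_1,\qquad \mathcal Z_0\triangleq\{Z\in\mathcal Z:\psi(Z)=0\}.$$
The vectors $Z_u$ are the *blocks* of the word $Z$.

**Lemma 5.** Suppose that the input is isolated, with solution $S$.

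1. Every nonzero word of $\mathcal Z_0$ has more than $\kappa s$ nonzero blocks.
2. There exists $Y\in\mathcal Z$ with $\psi(Y)=1$. For every such $Y$, some $Z^0\in\mathcal Z_0$ differs from $Y$ exactly in the blocks indexed by $S$.

*Proof.* A nonzero $f\in X$ that vanishes at $s$ of the numbers $c_u$ has degree $s$, and its roots sum to $c_0$. Hence any $s$ of the forms $\ell_u$ span the dual space $X^*$, unless their index set is $S$. In particular, any $s+1$ of them span $X^*$. The forms indexed by $S$ span exactly the linear forms that vanish at
$$f^*=\prod_{u\in S}(z-c_u).$$

Let $E$ be the functional on $\mathcal P$ given by evaluation at $f^*$. Then $[E]_1=1$, and $E\in V_u$ if and only if $u\in S$. Set
$$Z^*_u=E\prod_{v\in S\setminus\{u\}}(u-v)^{-1}\quad(u\in S),\qquad Z_u^*=0\quad(u\notin S).$$
By (3) and the identity preceding it, $Z^*\in\mathcal Z$ and $\psi(Z^*)=1$. Part 2 follows with $Z^0=Y-Z^*$.

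For part 1, let $Z\in\mathcal Z$ be nonzero, with support $U$ of size at most $\kappa s$. It suffices to show that $Z$ is a multiple of $Z^*$. By (3), $|U|=s+e$ with $0\le e<\kappa s$. For $D\subset U$, write $\ell_D=\prod_{u\in D}\ell_u$. Let $J\subset\mathcal P$ be the span of all multiples of the products $\ell_D$ with $|D|=e+1$.

*Every block of $Z$ vanishes on $J$.* Let $F\in\mathcal P$ be a multiple of such an $\ell_D$. Then $Z_u(F)=0$ for $u\in D$, so at most $s-1$ of the scalars $Z_u(F)$ are nonzero. They satisfy the $s-1$ equations defining $\mathcal Z$. By (3), they all vanish.

*$J$ has codimension at most one.* For $j\le e$, the products $\ell_D$ with $|D|=j$ span all forms of degree $j$. This follows by induction on $j$, because a product of fewer than $e$ factors leaves at least $s+1$ unused forms, and these span $X^*$. Thus $\mathcal P$ is spanned by the products $\ell_DF$ with $|D|=e$ and $F$ of degree $\kappa s-e\ge1$. There are two cases.

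- If $U\setminus D\ne S$, the unused forms span $X^*$. Then $F$ lies in the ideal they generate, and $\ell_DF\in J$.
- If $U\setminus D=S$, the unused forms generate the homogeneous ideal of $f^*$. Then $\ell_DF\in J$ whenever $F(f^*)=0$.

The second case occurs for at most one $D$. So $J$ has codimension at most one, and $J=\mathcal P$ unless $S\subset U$.

*Conclusion.* Since $Z\ne0$, we have $J\neq\mathcal P$, and hence $S\subset U$. Every $D\subset U$ of size $e+1$ then meets $S$, so $E$ vanishes on $J$. It follows that every $Z_u$ is a multiple of $E$. The condition $Z_u\in V_u$ now forces $U=S$, and (3) shows that $Z$ is a multiple of $Z^*$. ∎

A basis of $\mathcal Z_0$ and a word $Y$ can be computed by linear algebra, without knowing $S$. This takes time $f(s)$ times a polynomial. Finding $Z^0$ reveals $S$.

**Remark 2.** Encoding a subset sum by a Vandermonde matrix with a modified last row is due to Khachiyan [10]; see also Vardy [18]. Combining support restrictions with Vandermonde equations to create a gap in weight follows Lin [12] and Bhattacharyya et al. [13]. The spanning property of products of linear forms appears in [14]. Here these ideas are combined so that the light words form a single line, which the equation $\psi=0$ then removes.

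## 4 Illustrative Example

Let $A=\mathrm{diag}(2,3,4,5)$, $m=5$ and $p=1$. We compare two sensor sets of the form (4):

- System 1 uses the edges $12,23,34,45,15$, which form a pentagon.
- System 2 uses the edges $12,23,13,34,45$, which contain a triangle.

In both systems, every sensor sees every mode. They have the same sets $\mathcal E_j$, and $d_4=5$, so the test of [1] does not distinguish them.

Now take $\nu=2$. By the proof of Theorem 2, $d_2$ equals five minus the largest number of edges on three vertices. System 1 has $d_2=3$, so second-order local estimators suffice.

System 2 has $d_2=2$. The polynomial $P=(z+1)(z+2)(z+3)$ corresponds to the state
$$x=[-10,\ 60,\ -105,\ 56]'.$$
Each sensor of the triangle satisfies $C_ix=C_iAx=0$. Only sensors $34$ and $45$ see this state within two steps. By Theorem 1, no choice of two common poles and no fusion rule is secure against one compromised sensor.

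## 5 Conclusion

Non-derogatory dynamics alone do not explain the efficiency of the estimator in [1]. The full order of its local estimators matters as well. For common poles and memoryless fusion, and under Assumption 2, an efficient security check allows only a bounded number of states to be removed from each local estimator. Efficient estimation can require order greater than $n^{1-\varepsilon}$ even when order one retains all the necessary information.

Our lower bounds do not cover banks with many different poles across the sensors, fusion rules with their own memory, or designs computed in unlimited time. We also leave open whether fusion is polynomial at every sufficient order $\nu\ge\delta n$, for a fixed $\delta\in(0,1)$.

## Appendix

### A Proof of Lemma 3

Run the design and suppose that it succeeds. If its order is less than $\nu$, truncate each $\eta_i$ to that length. Put $\xi=\varphi(A)A^{-1}x^*$. By Lemma 1,
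$$\Theta\eta_i=G_i\xi+\Delta_i,$$
where $\Delta_i\ne0$ for at most $p$ indices.

The vector $x^*$ solves the full-rank rational system formed by the correct, untruncated windows. So the numerators and denominators in $\xi$ are at most $2^h$, for a known $h$ that is polynomial in the input size. Set $M=2^{b+2h+4}$. Choose $k\ge\nu$ with $K(3/4)^kM\sqrt n\,2^h\le1/8$. Such a $k$ is polynomially bounded.

Simulate the attack-free system up to time $k$, obtaining $x(k)$ and $\zeta^o(k)$ to accuracy $2^{-b}$. Sampling the Gaussian variables to polynomially many digits achieves this in polynomial time, except with probability $1/8$. Give the fusion the resulting approximations of
$$\zeta_i^o(k)+M\Theta\eta_i=\big(\zeta^o_i(k)+G_iM\xi\big)+M\Delta_i .$$

By Lemma 2, we can couple $(x(k)+M\xi,\ \zeta^o(k)+GM\xi)$ with a true attack-free run so that they coincide except with probability $1/8$. The terms $M\Delta_i$ are produced by a deterministic attack on at most $p$ sensors. Outside the two exceptional events, the fusion therefore receives an input allowed by Definition 2, with true state $x(k)+M\xi$.

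By Markov's inequality,
$$\|\tilde x(k)-x(k)-M\xi\|\le4\cdot2^{b/2}$$
with probability at least $1-\frac18-\frac18-\frac1{16}>\frac12$. Subtract the simulated $x(k)$ and divide by $M$. This gives $\xi$ to within $5\cdot2^{b/2}/M<2^{-2h-1}$. Continued fractions then recover $\xi$, and hence $x^*$, exactly.

The design succeeds with probability at least $1/2$, so the overall probability is at least $1/4$. ∎

### B Proof of Theorem 1

**Necessity in part 1.** Suppose that $d_\nu\le2p$. By Lemma 1, there are $\xi\ne0$ and disjoint sets $\mathcal I_1,\mathcal I_2$, each of size at most $p$, with $G_i\xi=0$ outside $\mathcal I_1\cup\mathcal I_2$. Fix $M>0$. Let the first attack add $MG_i\xi$ to $\zeta_i(k)$ for $i\in\mathcal I_1$. Let the second add $-MG_i\xi$ for $i\in\mathcal I_2$.

The pair $(x(k),\zeta^o(k))$ under the first attack gives the same $\zeta(k)$ as $(x(k)+M\xi,\ \zeta^o(k)+MG\xi)$ under the second. The estimate is at distance at least $M\|\xi\|/2$ from one of the two states. For large $k$, Lemma 2 shows that one of the attacks causes an error of this size with probability at least $1/3$. Since $M$ is arbitrary, the rule is not secure.

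**Part 2.** Call a sensor *short* if it sees at most $\nu$ modes, and *long* otherwise. The nonzero columns of $O_i(\nu)$ form a scaled Vandermonde matrix. For a short sensor, $\ker O_i(\nu)$ is therefore spanned by the modes it does not see. For a long sensor, this kernel has dimension $g$. By Lemma 1, the same holds for $\ker G_i$.

Let $x$ attain $d_\nu$, and put $\mathcal T=\{i:O_i(\nu)x=0\}$.

- Suppose that every sensor in $\mathcal T$ is short. Pick $j$ with $x_j\ne0$. Then $\mathcal T\cap\mathcal E_j=\varnothing$, so $d_\nu\ge|\mathcal E_j|\ge d_n$. Hence $d_\nu=d_n$.
- Suppose that $\mathcal T$ contains a long sensor. Start from its $g$-dimensional kernel, and intersect with further kernels from $\mathcal T$ whenever this lowers the dimension. The common kernel of $\mathcal T$ is nonzero, so it is an intersection of at most $g$ kernels.

Enumerate all nonzero intersections of at most $g$ kernels. For each, count the sensors whose kernel does not contain it. Every count is at least $d_\nu$. By the two cases, the minimum of these counts and $d_n$ equals $d_\nu$.

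**Sufficiency in part 1, and part 3.** Suppose that $d_\nu>2p$. Write $x=x(k)$, and let $\bar\epsilon$ be the largest value of $\|\hat\zeta_i-G_ix\|$ over the honest sensors. In part 1, take $\hat\zeta=\zeta(k)$. Form the following candidates.

- For each set of at most $g+1$ sensors whose matrices $G_i$ have zero common kernel, take the least-squares estimate from those sensors.
- Take one further vector. Its $j$-th entry is the median of the local least-squares estimates of $x_j$ from the short sensors in $\mathcal E_j$, or zero if there are none.

We claim that some candidate is within $K_1\bar\epsilon$ of $x$, for a constant $K_1$. The honest sensors have zero common kernel. If one of them is long, it and at most $g$ other honest sensors already have zero common kernel, and the claim follows. Otherwise all long sensors, say $l$ of them, are compromised. Each $\mathcal E_j$ then contains at least $2p+1-l$ short sensors, of which at most $p-l$ are compromised. Every median lies between two honest estimates, which again proves the claim.

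Output a candidate $\tilde x$ that minimizes the $(p+1)$-th largest of the residuals $\|\hat\zeta_i-G_i\tilde x\|$. By the claim, this minimum is at most $K_2\bar\epsilon$. At least $m-2p$ honest sensors therefore satisfy
$$\|G_i(\tilde x-x)\|\le(K_2+1)\bar\epsilon.$$
They have zero common kernel, so $\|\tilde x-x\|\le K_3\bar\epsilon$. By (2), the rule is secure.

For part 3, take (1) to be a shift register and allow any approximation error up to one. Since $\Pi$ is nilpotent, (2) gives $\mathbb E\bar\epsilon^{\,2}\le2^{\sigma^{O(1)}}$. Cramer's rule gives $K_3\le2^{\sigma^{O(1)}}$. There are $O(m^{g+1})$ candidates, and each is computed and tested in polynomial time. ∎

### C Proof of Theorem 3

We first describe coordinates that are also used in Appendix D. Split $\{2,\dots,n+1\}$ into groups of sizes $n_1,n_2,\dots$. Let $\chi_j$ be the monic polynomial whose roots form group $j$. By interpolation, a state is a tuple of polynomials $P=(P_1,P_2,\dots)$ with $\deg P_j<n_j$, whose values at the roots are the entries of $x$. The matrix $A=\mathrm{diag}(2,\dots,n+1)$ acts by
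$$P_j\mapsto zP_j \bmod\chi_j. \tag{5}$$
A rational linear function of the coefficients of $P$ can be converted to a row of $C$ in polynomial time.

**The system.** Take an isolated input of $s$-SUM and compute $\mathcal Z_0$ and $Y$ as in Section 3.3. Let $h=\dim\mathcal Z_0\le rN$. If $h=0$, the support of $Y$ is already $S$. Otherwise, parametrize $\mathcal Z_0$ by a linear bijection $e\mapsto(M_1e,\dots,M_Ne)$ from $\mathbb Q^h$. Put
$$L=(rN)^{\lceil1/\varepsilon\rceil},\qquad n=hL,\qquad B=(\kappa s+1)rL,\qquad p=sB .$$
Use $h$ groups of size $L$. Since $L^\varepsilon\ge h$, we have $\nu=\lfloor n^{1-\varepsilon}\rfloor\le L$.

For $u=1,\dots,N$ and $\beta=1,\dots,B$, let sensor $(u,\beta)$ measure
$$\sum_{j=1}^r\beta^{(j-1)L}\,[M_uP(\beta)]_j . \tag{6}$$

**Order one suffices.** Let $P\ne0$, and let $e$ be a nonzero coefficient vector of $P$. By Lemma 5, $M_ue\ne0$ for at least $\kappa s+1$ indices $u$. This holds for real $e$ too, because it is a rank condition on rational matrices.

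For each such $u$, expression (6) is a nonzero polynomial in $\beta$ of degree less than $rL$. Indeed, its $r$ summands occupy disjoint ranges of degrees. Therefore
$$d_1\ge(\kappa s+1)(B-rL+1)>\kappa sB=\kappa p .$$

**The windows.** Let $x^*$ be the state given by the constant polynomials $P=e^*$, where $M_ue^*=Z^0_u$ for all $u$. For $t<\nu\le L$, no reduction occurs in (5), so $A^tx^*$ corresponds to $z^te^*$. Entry $t$ of the window of sensor $(u,\beta)$ is thus
$$\beta^t\sum_{j=1}^r\beta^{(j-1)L}[Z^0_u]_j .$$
Define $\eta_{(u,\beta)}$ by the same formula with $Y_u$ in place of $Z^0_u$. These vectors can be computed without knowing $S$. They are correct whenever $u\notin S$, so at most $sB=p$ of them are wrong.

If an efficient scheme existed, Lemma 3 would return $x^*$ with probability at least $1/4$. From $x^*$ we obtain $Z^0$, and then $S=\{u:Z^0_u\ne Y_u\}$. The total time is a computable function of $s$ times a polynomial. This contradicts Lemma 4. ∎

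### D Proof of Theorem 4

Again take an isolated input, with $\mathcal Z_0$ and $Y$ as in Section 3.3. Put $h_1=N-s$ and $h_j=N-s+1$ for $2\le j\le r$. Apply (3) to each coordinate, with nodes $1,\dots,N$ and the corresponding weights $\theta_u$. It shows that $\mathcal Z_0$ consists exactly of the words
$$Z_u=\theta_uP(u),\qquad P=(P_1,\dots,P_r),\quad \deg P_j<h_j,\quad P(u)\in V_u\ \text{ for all }u. \tag{7}$$
Since $h_j\le N$, a nonzero $P$ gives a nonzero word.

**The system.** Let $\nu_0$ be the least integer with $\omega(\nu_0)\ge2r$, and put $\nu=\max\{N,\nu_0\}$. Use $r$ groups, of sizes $n_j=\nu+h_j$. Then $\nu\le n\le2r\nu$, so $\nu\ge n/\omega(n)$.

Put $B=(\kappa s+1)r$ and $p=sB$. There are three types of sensors.

1. For each $j$, take $\kappa p+1$ sensors measuring the coefficient of $z^{n_j-1}$ in $P_j$.
2. For each $u$ and each $\gamma$ in a basis of $V_u^\perp$, take $\kappa p+1$ sensors measuring $\gamma'P(u)$.
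3. For each $u$ and each $\beta=1,\dots,B$, take one sensor measuring $\theta_u\sum_{j=1}^r\beta^{j-1}P_j(u)$.

**Order $\nu$ suffices.** Let $P\ne0$. If $\deg P_j\ge h_j$ for some $j$, then $z^tP_j$ has degree exactly $n_j-1$ for some $t<\nu$. So $\kappa p+1$ sensors of type 1 have nonzero windows. If $P(u)\notin V_u$ for some $u$, the same holds for $\kappa p+1$ sensors of type 2.

In the remaining case, (7) gives a nonzero word in the real span of $\mathcal Z_0$. It has at least $\kappa s+1$ nonzero blocks. Each of them is seen by at least $B-r+1$ sensors of type 3, and
$$(\kappa s+1)(B-r+1)>\kappa p.$$
Hence $d_\nu>\kappa p$.

**The windows.** Let $x^*$ correspond to the tuple $P^*$ that represents $Z^0$ in (7). For $t<\nu$ we have $\deg(z^tP_j^*)\le n_j-2$, so no reduction occurs in (5). The windows of types 1 and 2 are therefore zero. Entry $t$ of the window of the type 3 sensor $(u,\beta)$ is
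$$u^t\sum_{j=1}^r\beta^{j-1}[Z_u^0]_j .$$
Replacing $Z^0_u$ by $Y_u$ gives computable windows, of which at most $sB=p$ are wrong.

An efficient scheme would yield $x^*$ by Lemma 3, and hence $Z^0$ and $S$, with probability at least $1/4$. Both $r$ and $\nu_0$ are computable functions of $s$, so the running time again contradicts Lemma 4. ∎
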